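# A Rate-Optimal Two-Period Estimator for Canay's Quantile Panel Model with Feedback and Serially Dependent Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step estimators of Canay (2011) and Chen and Huo (2019) for quantile regressions with additive fixed effects need a long panel, and their theory assumes serially independent errors. This paper studies the same model with two periods, predetermined regressors, and no further restriction on the serial dependence of the ranks. We propose an estimator built from linear instrumental variable regressions, one linear program and a smoothed quantile.

Suppose that the regressors are bounded, continuous and satisfy a rank condition, that the effects have exponential tails, and that the error densities are bounded. Suppose also that the coefficient functions are bounded and $s$-smooth, and that the slope vector at one unknown quantile is separated from its values at all others. Then the estimator converges at the rate $(\log\log N/\log N)^s$ at interior quantiles, and no estimator is uniformly faster, however many periods it uses. If the coefficient functions also lie in a known finite-dimensional space of continuously differentiable functions, a minimum distance version is $\sqrt N$-consistent and asymptotically normal, with no incidental parameter bias. Identification is proved under weaker conditions, which cover stationary quantile autoregressions with finite moments of all orders.

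## 1 Introduction

Most of the theory of quantile regressions with fixed effects, which goes back to Koenker (2004), lets the number of periods $T$ grow with the number of individuals $N$. Galvao (2011) treated dynamic models in this way; Kato et al. (2012) and Galvao and Kato (2016) derived limit distributions; Arellano et al. (2026) and Chiang and Wu (2026) recently obtained the $1/T$ bias of the unsmoothed estimator.

Less is known for fixed $T$. Rosen (2012) and Khan and Tamer (2026a) showed that a restriction on one quantile generally gives only bounds. Khan and Tamer (2026b) estimated a slope that is common to all quantiles. Chernozhukov et al. (2013) and Graham et al. (2018) studied quantile effects that are not conditional on the individual effect. Arellano and Bonhomme (2016) allowed for dynamics, using serially independent ranks, completeness conditions and a Markov restriction on the feedback process.

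In the widely used model of Canay (2011), the individual effect shifts all conditional quantiles by the same amount. His estimator subtracts estimated effects from the outcomes and then runs a quantile regression. Besstremyannaya and Golovan (2019) and Chen and Huo (2019) showed that the resulting inference is invalid when $N$ is large relative to $T$. Chen and Huo (2019) smoothed the second step and corrected its leading bias when $N$ and $T$ are proportional.

That correction leaves a wide gap between quantile and mean regressions. A linear mean model can be estimated from two periods, its errors may be serially dependent, and its regressors may respond to past shocks. Canay (2011) has a fixed-$T$ identification result, related to Evdokimov (2010), but it is a deconvolution argument that needs serial independence and strict exogeneity. Persistence in the ranks can defeat the two-step method at every $T$, as an example in Section 2 shows.

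This paper asks whether the quantile coefficients can be estimated under the same timing assumptions as the mean coefficients, and how accurately. There are three results.

First, we give an estimator that uses two periods and predetermined regressors, and we find the minimax rate. The estimator converges at the rate $(\log\log N/\log N)^s$ for bounded $s$-smooth coefficient functions (Theorem 2). This requires bounded continuous regressors, a rank condition, bounded error densities, exponential tails for the effects, and one quantile at which the slope vector is separated from its other values. A matching lower bound holds for every $T$ (Theorem 3). Over this class, additional periods do not improve the rate.

Second, suppose also that the coefficient functions lie in a known finite-dimensional space of $C^1$ functions, such as cubic splines with fixed knots. Then the same first step gives $\sqrt N$-consistent, asymptotically normal and correctly centered estimates with $T=2$ (Theorem 4).

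Third, identification needs neither bounded variables nor moments of the effects (Theorem 1). Under a rank condition and moment conditions on the regressors and coefficients, it holds for models with a lagged outcome. With dependent ranks, it holds if the slopes of the continuous regressors, as functions of a continuously distributed intercept, are aperiodic and have a piece that is not repeated. A nonconstant periodic slope vector can be unidentified at every $T$.

Several ingredients come from earlier work. Our moment conditions expand the quasi-differences of Chamberlain (2022) and Wooldridge (1997), and are of the feedback-robust type studied by Bonhomme et al. (2026). Beran and Hall (1992) estimated moments of random coefficients by polynomial regressions. Hausman et al. (2021) showed that a linear quantile model with a continuous regressor can be separated from an additive error that is independent of the regressors. This is the closest precedent for Theorem 1(ii), where the additive term may instead depend on the regressors in any way. Convex programs over moments and lower bounds by moment matching appear in Wu and Yang (2020) and Cai and Low (2011). The main new step is a variational principle: under our assumptions, the true coefficient distribution has the smallest intercept variance among all distributions compatible with the moment conditions, and this minimum is stable.

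Section 2 presents the model and its identification. Section 3 defines the estimator and gives its rate, the lower bound and the limit distribution. Section 4 concludes, and the Appendix contains the proofs.

## 2 Revisiting Canay (2011)'s Model

### 2.1 The Model

Consider
$$Y_{it}=\beta(U_{it})'W_{it}+\alpha_i,\qquad W_{it}=[1,X_{it}']',\quad X_{it}\in\mathbb R^d. \tag{1}$$
Write $\beta=[\beta_0,\beta_X']'$, $\beta_X=[\beta_1,\dots,\beta_d]'$ and $Q(u|x)=\beta_0(u)+x'\beta_X(u)$. A *structure* is a coefficient function together with a joint distribution of the regressors, the ranks $U_{it}$ and the effect $\alpha_i$.

Unless stated otherwise, $T=2$. We drop the index $i$ when possible, and $\Delta$ denotes the value in period 2 minus the value in period 1. Let $\mathcal X$ be the union of the supports of $X_1$ and $X_2$, and let $U$ be a generic uniform variable. The instrument is $V=X_1$ for predetermined regressors and $V=(X_1,X_2)$ for strictly exogenous ones.

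**Assumption 1.**

(i) Individuals are i.i.d., and $U_t\sim\mathcal U[0,1]\mid(X_t,V,\alpha)$ for $t=1,2$.

(ii) $\beta$ is continuous on $(0,1)$, and $Q(\cdot|x)$ is strictly increasing for every $x\in\mathcal X$. Moreover, $\mathbb E\beta_0(U)=0$ and $\mathbb Ee^{c\|\beta(U)\|}<\infty$ for some $c>0$.

(iii) $X_1$ and $X_2$ have finite moments of all orders, and $\mathcal X$ is not contained in a hyperplane. Every polynomial $p$ with $\mathbb E[\Delta p(X)|V]=0$ is constant on $\mathcal X$.

Part (i) allows $U_1=U_2$. With $V=X_1$, it also allows $X_2$ to depend on $U_1$ and $\alpha$.

Part (iii) is the rank condition of Anderson and Hsiao (1981), applied to polynomials. If $X_1$ and $X_2$ have the same distribution, then $\mathbb E[\Delta p|X_1]=0$ implies $\mathbb E(\Delta p)^2=\mathbb Ep(X_2)^2-\mathbb Ep(X_1)^2=0$. In this case, and also under strict exogeneity, the rank condition holds whenever $(X_1,X_2)$ has a density.

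To see what persistent ranks do to Canay's estimator, let $d=1$ and $U_t=U$ for all $t\le T$, with $U$ independent of the regressors. Let the $X_t$ be i.i.d. and symmetric about zero, and let $\beta_1(U)$ be symmetric about its mean $\theta_0$. The population first step gives $\hat\alpha=\bar Y-\theta_0\bar X$, so
$$Y_t-\hat\alpha=\theta_0X_t+(\beta_1(U)-\theta_0)(X_t-\bar X).$$
The population objective of the second step is convex, and symmetric in the slope about $\theta_0$. It is therefore minimized at the slope $\theta_0$ for every quantile and every $T$.

### 2.2 A Sequence of Linear Panel Data Models

Define
$$M(\omega,x)=\mathbb Ee^{\omega Q(U|x)},\qquad m(\omega,x)=\frac{M(\omega,0)}{M(\omega,x)}=\sum_{k\ge0}a_k(x)\omega^k. \tag{2}$$
Then $a_0=1$. For $k\ge1$, $a_k$ belongs to the space $\mathcal P_k$ of polynomials of degree at most $k$ that vanish at zero. Assumption 1(i) gives
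$$\mathbb E[e^{\omega Y_t}m(\omega,X_t)\mid X_t,V,\alpha]=e^{\omega\alpha}M(\omega,0).$$
Let $\alpha^{[k]}$ be the coefficient of $\omega^k$ on the right. Comparing coefficients, we obtain
$$Y_t^{[k]}:=\sum_{j=0}^{k-1}\frac{a_j(X_t)Y_t^{k-j}}{(k-j)!}=-a_k(X_t)+\alpha^{[k]}+\epsilon_t^{[k]},\qquad \mathbb E[\epsilon_t^{[k]}|X_t,V,\alpha]=0. \tag{3}$$

For each $k$, (3) is a linear model with a fixed effect. Its dependent variable is known once the previous models have been estimated. The case $k=1$ is the mean regression in Canay's first step.

The sequence (3) determines $m$ but not $M(\omega,0)$. The remaining information comes from the fact that $\beta(U)$ lies on a curve.

### 2.3 Identification

Suppose that $\mathcal X\supset[-r,r]^{d_0}\times\{0\}$ for some $r>0$ and $1\le d_0\le d$. After recentering, this requires only one continuous regressor. Put
$$Z=\beta_0(U),\qquad B=[\beta_1(U),\dots,\beta_{d_0}(U)]',$$
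and let the closed interval $I$ be the support of $Z$. Let $e_j$ be the $j$th unit vector. Monotonicity of $Q(\cdot|\pm re_j)$ gives $r|\beta_j(u)-\beta_j(u')|\le|\beta_0(u)-\beta_0(u')|$ for $j\le d_0$. Hence $B=g(Z)$ for a Lipschitz function $g$ on $I$.

We call $c>0$ a *period* of $g$ if $I\cap(I-c)$ is nonempty and $g(z+c)=g(z)$ on this set.

**Assumption 2.**

(i) $\mathcal X\supset[-r,r]^{d_0}\times\{0\}$, and $Z$ has a density.

(ii) There is a Borel set $I_0\subset I$ with $P[Z\in I_0]>0$, on which $g'$ exists and is nonzero, such that for every $c\ne0$,
$$P[Z\in I_0,\ Z+c\in I,\ g(Z+c)=g(Z)]=0.$$

Part (ii) asks that some piece of the graph of $g$ is not repeated elsewhere.

**Theorem 1.** *Let two structures, with coefficient functions $\beta$ and $\tilde\beta$, satisfy Assumption 1 and generate the same distribution of $(Y_1,Y_2,X_1,X_2)$.*

*(i) If $U_2$ is independent of $(U_1,X_1,X_2,\alpha)$ in both structures, then $\tilde\beta=\beta$.*

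*(ii) If $\beta$ satisfies Assumption 2 and $g$ has no period, then $\tilde\beta=\beta$.*

*(iii) Conversely, let $\beta$ satisfy Assumptions 1(ii) and 2(i) with $d_0=d$, and let $g$ be nonconstant with a period. Take any $T$ and any distribution of the regressors on $\mathcal X^T$. Then there are two observationally equivalent structures with strictly exogenous regressors. One has coefficient function $\beta$, and the other satisfies Assumption 1(ii) and has different slopes.*

**Remark 1:** If $Y_1$ is a component of $X_2$, then $U_1$ is a function of $(X_1,X_2,\alpha)$, so the independence in part (i) follows from Assumption 1(i). Consider in particular
$$Y_t=\alpha+\beta_0(U_t)+\beta_1(U_t)Y_{t-1}$$
under Assumption 1(i)–(ii), with $V=Y_0$. If $Y_0$ and $Y_1$ have the same distribution and finite moments of all orders, Assumption 1(iii) holds, because $Y_1$ has no atoms given $Y_0$. Thus $\beta$ is identified from $(Y_0,Y_1,Y_2)$ with no model for the initial condition. ∎

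**Remark 2:** Let Assumption 2(i) hold, and let $g$ be real analytic in the interior of $I$. If $g$ has no period, then $g'$ and each $g(\cdot+c)-g$, $c\neq0$, have countably many zeros, so Assumption 2(ii) holds. For nonconstant analytic $g$ and $d_0=d$, Theorem 1 is therefore exact. Two periods identify $\beta$ in every structure satisfying Assumption 1 if and only if $g$ has no period. ∎

## 3 A New Estimator Based on Linear Regressions and Linear Programming

### 3.1 The New Estimator

From now on $d_0=d$. The estimator uses an order $K$, a bandwidth $h$, and the bound $L$ of Assumption 3 below. We set $r=1/L$.

For a polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients. For a series $f=\sum_kf_k(x)\omega^k$, let $|f|_K=\sum_{k\le K}|f_k|$. For a distribution $\nu$ of $(z,b)\in\mathbb R^{1+d}$, let $M_\nu(\omega,x)=\int e^{\omega(z+x'b)}d\nu$.

**First step.** Let $q(V)$ collect the monomials in $V$ of degree at most $K$, and set $\hat a_0=1$. For $k=1,\dots,K$, form $\hat Y^{[k]}_{it}$ from $\hat a_0,\dots,\hat a_{k-1}$ as in (3). Obtain $\hat a_k\in\mathcal P_k$ by two-stage least squares on the first difference of (3), with instruments $q(V_i)$. Put $\hat m=\sum_{k\le K}\hat a_k\omega^k$.

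**Second step.** Among distributions on the grid $\{Lj/N:j=-N,\dots,N\}^{d+1}$, let $\hat\nu$ solve
$$\min_\nu\int z^2d\nu\quad\text{subject to}\quad\int z\,d\nu=0,\qquad\big|\hat m\,M_\nu-M_\nu(\cdot,0)\big|_K\le N^{-1/4}. \tag{4}$$

**Third step.** Let $\varphi$ be a kernel whose Fourier transform is real, even, infinitely differentiable, supported on $[-1,1]$ and equal to one near zero. Put $\Phi(y)=\int_{-\infty}^y\varphi$ and
$$\hat F(y|x)=\int\Phi\Big(\frac{y-z-x'b}{h}\Big)d\hat\nu(z,b).$$
Let $\hat Q(\tau|x)$ be the smallest solution of $\hat F(y|x)=\tau$ in $[-3L,3L]$. The estimator is
$$\hat\beta_0(\tau)=\hat Q(\tau|0),\qquad\hat\beta_j(\tau)=\frac{\hat Q(\tau|re_j)-\hat Q(\tau|0)}{r}.$$
Ties in (4) are broken by a fixed rule, and $\hat\beta=0$ if a step has no solution.

**Remark 3:** Since $M_\nu$ is linear in $\nu$, problem (4) is a linear program, of size polynomial in $N$ for fixed $d$. It does not require $\nu$ to lie on a curve, which would be a nonconvex constraint. Moving an independent part of $\alpha$ into the intercept leaves $m$ unchanged but raises the intercept variance, and the objective rules this out. ∎

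### 3.2 Consistency and Rate of Convergence

Let $\|\cdot\|_2$ be the $L^2(P)$ norm, and put $\|p\|_*=\|p(X_1)\|_2+\|p(X_2)\|_2$. Let $\Pi_k$ be the $L^2(P)$ projection onto polynomials in $V$ of degree at most $k$.

**Assumption 3.** Let $s\ge1$, $L\ge1$ and $\ell=\lceil s\rceil-1$.

(i) $\mathcal X\subset[-1,1]^d$, and the distribution of $V$ is at least $1/L$ times Lebesgue measure on $[-r,r]^{\dim V}$.

(ii) $\|p\|_*\le Lk^L\|\Pi_k\Delta p(X)\|_2$ for all $k\ge1$ and $p\in\mathcal P_k$.

(iii) $\mathbb E[e^{|\alpha|/L}|X_1,X_2]\le L$.

(iv) The derivatives of orders $0,\dots,\ell$ of each $\beta_j$ are bounded by $L$ on $[0,1]$, and $\beta_j^{(\ell)}$ is $(s-\ell)$-Hölder with constant $L$. Moreover, $Q(u'|x)-Q(u|x)\ge(u'-u)/L$ for $u<u'$ and $x\in\mathcal X$.

(v) For some unknown $u_0\in[0,1]$, $\|\beta_X(u)-\beta_X(u_0)\|\ge|u-u_0|/L$ for all $u\in[0,1]$.

Part (v) concerns a single quantile and does not require any slope to be monotone. If $\beta_X$ is continuously differentiable, it holds for some $L$ as soon as one value of $\beta_X$ is taken only once, at a point where the derivative is nonzero.

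**Remark 4:** Suppose that part (i) holds and that $\mathrm{Corr}(p(X_1),p(X_2))\le\rho<1$ for all nonconstant polynomials $p$. Lemma 5 shows that part (ii) then holds, for a larger $L$, in two cases. The first is strict exogeneity. The second is predetermined regressors with the same distribution in both periods.

In the second case, $\rho=1-\varepsilon/2$ works if the distribution of $X_2$ given $X_1$ dominates a fixed measure of mass $\varepsilon$, since then $\mathbb E(\Delta p)^2\ge\varepsilon\,\mathrm{Var}\,p(X_1)$. For example, the stationary autoregression $Y_t=\alpha+U_t-1/2+U_tY_{t-1}/5$ with $|\alpha|\le1/5$ satisfies Assumption 3, with $\varepsilon=1/6$. ∎

**Theorem 2.** *Fix $d$, $L$, $\bar s\ge1$, $\underline\tau\in(0,1/2)$ and the kernel. For every sufficiently small $c>0$, set*
$$K=\Big\lfloor\frac{c\log N}{\log\log N}\Big\rfloor,\qquad h=\frac1{cK}.$$
*Then there are constants $C$ and $N_0$ such that, for all $N\ge N_0$, all $s\in[1,\bar s]$ and every structure satisfying Assumptions 1 and 3,*
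$$P\left[\sup_{\underline\tau\le\tau\le1-\underline\tau}\|\hat\beta(\tau)-\beta(\tau)\|>C\Big(\frac{\log\log N}{\log N}\Big)^s\right]\le N^{-1/10}.$$

The same $K$ and $h$ serve for every $s\le\bar s$, so the smoothness need not be known.

### 3.3 A Lower Bound for Every Panel Length

**Theorem 3.** *Fix $s\ge1$, $\tau\in(0,1)$ and $1\le j\le d$. There are positive constants $L_0$, $c_1$ and $N_0$, depending only on $(s,\tau)$, with the following property. Let $L\ge L_0$, $N\ge N_0$ and $T\ge2$. Let the regressors have any distribution on $[-1,1]^{dT}$ that satisfies Assumption 3(i)–(ii). Then there are two structures with strictly exogenous regressors, satisfying Assumptions 1 and 3, such that every estimator $\check\beta_j$ based on the $N\times T$ panel satisfies*
$$P\left[|\check\beta_j-\beta_j(\tau)|\ge c_1\Big(\frac{\log\log N}{\log N}\Big)^s\right]\ge\frac13$$
*under at least one of them.*

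**Remark 5:** Theorems 2 and 3 give the minimax rate for every sequence $T=T_N\ge2$. Chen and Huo (2019) obtain the rate $(NT)^{-1/2}$ for proportional $N$ and $T$ under serial independence. Theorem 3 shows that no polynomial rate holds uniformly over these smoothness classes once dependence is unrestricted. Its two structures have $U_t=U$ for all $t$, so it says nothing about the subclass with independent ranks. ∎

### 3.4 Asymptotic Distribution and Inference

Now let $K$ be fixed, and let $a$ stack the coefficients of $a_1,\dots,a_K$. Let $\pi_k(x)$ collect the monomials of degrees $1,\dots,k$, and define
$$\mathbf G=\mathbb E[qq'],\qquad\Gamma_k=\mathbb E[\Delta\pi_k(X)q']\mathbf G^{-1}.$$
Let $\xi(a)$ stack the vectors $\Gamma_kq(V)\Delta\{Y^{[k]}+a_k(X)\}$ for $k\le K$. It is affine in $a$. At the true value, put
$$\Lambda=\mathbb E[\partial\xi/\partial a'],\qquad\Omega=\Lambda^{-1}\mathbb E[\xi\xi'](\Lambda^{-1})'.$$

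**Assumption 4.** $\beta=\beta(\cdot;\vartheta_0)$, where $\beta(u;\vartheta)=\sum_{l=1}^J\vartheta_lb_l(u)$. The known functions $b_l:[0,1]\to\mathbb R^{d+1}$ are continuously differentiable and linearly independent, and their first components integrate to zero. The vector $\vartheta_0$ is interior to a compact set $\Theta$. For every $\vartheta\in\Theta$, $\beta(\cdot;\vartheta)$ satisfies Assumption 3(iv)–(v) with $s=1$.

Let $a(\vartheta)$ be the value of $a$ that (2) assigns to $\beta(\cdot;\vartheta)$. Define
$$\hat\vartheta=\arg\min_{\vartheta\in\Theta}\|\hat a-a(\vartheta)\|^2,\qquad\mathbf J=\partial a(\vartheta_0)/\partial\vartheta'.$$

**Theorem 4.** *Let Assumptions 1 and 3(i)–(iii) hold, with $T=2$ and $N\to\infty$.*

*(i) For every fixed $K$, $\sqrt N(\hat a-a)\overset d\to\mathcal N(0,\Omega)$.*

*(ii) Let Assumption 4 also hold. There is a finite $K_0$, depending only on $b_1,\dots,b_J$, such that for every fixed $K\ge K_0$ the matrix $\mathbf J$ has full column rank and*
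$$\sqrt N(\hat\vartheta-\vartheta_0)\overset d\to\mathcal N\big(0,(\mathbf J'\mathbf J)^{-1}\mathbf J'\Omega\mathbf J(\mathbf J'\mathbf J)^{-1}\big).$$

*The sample analogues of both covariance matrices are consistent.*

Since $\beta(\tau;\vartheta)$ is linear in $\vartheta$, the usual confidence interval for $\beta_j(\tau)$ is valid whenever its asymptotic variance is positive. No bias correction is involved. Both global identification and the rank of $\mathbf J$ are conclusions of the theorem.

**Remark 6:** Part (i) needs neither Assumption 3(v) nor a finite-dimensional model. Taking logarithms in (2) gives
$$a_1(x)^2-2a_2(x)=2x'\mathrm{Cov}(B,Z)+x'\mathrm{Var}(B)x.$$
Thus $\mathrm{Var}(B)$, which vanishes exactly when the slopes are constant across quantiles, is estimated at the rate $\sqrt N$ by two linear regressions. ∎

## 4 Conclusion

Under the conditions above, the coefficients of Canay's model can be estimated from two periods when the regressors are only predetermined and the ranks are serially dependent. The optimal nonparametric rate is logarithmic and is the same at every panel length. Finite-dimensional specifications admit standard $\sqrt N$ inference.

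The estimation theory is narrower than the identification theory, since it requires all regressors to be bounded and continuous. The constants $c$ and $K_0$ are not explicit, and we report no simulations. The choice of tuning parameters in finite samples remains open.

## A Proof of the Main Results

Objects with a tilde belong to a second coefficient distribution. The pair $(\tilde Z,\tilde B)$ is always taken independent of $(Z,B)$, and $S=Z+\tilde Z$.

**Lemma 1.** *If two structures satisfy Assumption 1 and generate the same distribution of the data, then the Taylor coefficients in $\omega$ of $M(\omega,x)/\tilde M(\omega,x)$ do not depend on $x\in\mathcal X$.*

*Proof.* Write $M/\tilde M=\sum_jr_j(x)\omega^j$. Let $P_k(\omega,x)$ be the Taylor polynomial of degree $k$ in $\omega$ of $1/\tilde M$. The $r_j$ and the coefficients of $P_k$ are polynomials in $x$. For real $|\omega|\le1$, Taylor's formula for characteristic functions gives
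$$(\tilde MP_k)(\mathrm i\omega,x)=1+R_1,\qquad(MP_k)(\mathrm i\omega,x)=\sum_{j\le k}r_j(x)(\mathrm i\omega)^j+R_2, \tag{A.1}$$
with $|R_1|+|R_2|\le C_k|\omega|^{k+1}(1+\|x\|)^{2k+1}$.

Evaluate $\mathbb E[\Delta\{e^{\mathrm i\omega Y}P_k(\mathrm i\omega,X)\}|V]$ under each structure, conditioning the period-$t$ term first on $(X_t,V,\alpha)$. Under the second structure it is $O(|\omega|^{k+1})$ in $L^1$. Hence, under the first,
$$\sum_{j\le k}(\mathrm i\omega)^j\,\mathbb E[e^{\mathrm i\omega\alpha}\Delta r_j(X)|V]=O(|\omega|^{k+1})\quad\text{in }L^1.$$
Suppose that $r_0,\dots,r_{k-1}$ are constant on $\mathcal X$, as $r_0=1$ is. Divide by $\omega^k$ and let $\omega\to0$. Dominated convergence gives $\mathbb E[\Delta r_k(X)|V]=0$, so $r_k$ is constant on $\mathcal X$ by Assumption 1(iii). ∎

**Lemma 2.** *Let $\beta$ and $\tilde\beta$ satisfy Assumption 1(ii) and the conclusion of Lemma 1, and let $\beta$ satisfy Assumption 2. Then $(\tilde Z,\tilde B)\overset d=(Z+A,B)$ for a discrete variable $A$ independent of $(Z,B)$.*

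*Proof.* For small $\omega$ and $x,\tilde x\in[-r,r]^{d_0}\times\{0\}$, we have $M(\omega,x)\tilde M(\omega,\tilde x)=M(\omega,\tilde x)\tilde M(\omega,x)$. So the moment generating functions of $(S,B,\tilde B)$ and $(S,\tilde B,B)$ agree on an open subset of a ball around zero on which both are analytic. Therefore
$$(S,B,\tilde B)\overset d=(S,\tilde B,B).$$
In particular, $B$ and $\tilde B$ have a common distribution $\lambda$. Let $\mu_b$ be the distribution of $Z$ given $B=b$, and define $\tilde\mu_b$ likewise. Conditioning on the last two arguments gives
$$\mu_b*\tilde\mu_{b'}=\mu_{b'}*\tilde\mu_b\qquad\text{for }\lambda\otimes\lambda\text{-almost all }(b,b'). \tag{A.2}$$

Shrinking $I_0$, we may assume that one coordinate $g_j$ has a nonzero derivative throughout $I_0$. We use the area formula (Evans and Gariepy, 1992, Section 3.3): for Lipschitz $f:\mathbb R\to\mathbb R$ and Borel $E$,
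$$\int_E|f'|=\int\#\{z\in E:f(z)=y\}\,dy.$$
Applied to bounded intervals, it shows that the level sets of $g_j$ and $\tilde g_j$ are countable outside a Borel null set $\mathcal N_0$ of levels. Applied to $E=I_0\cap g_j^{-1}(\mathcal N_0)$, it shows that this set is Lebesgue null.

Call $b$ *regular* if $b_j\notin\mathcal N_0$, if $\mu_b$ and $\tilde\mu_b$ are concentrated on $g^{-1}(b)$ and $\tilde g^{-1}(b)$, and if $\mu_b$ has an exponential moment. Both measures are then discrete. Since $Z$ has a density, $B$ is regular almost surely on $\{Z\in I_0\}$. By Fubini's theorem, we can fix a regular $b'$ for which (A.2) holds for $\lambda$-almost all $b$. Let $\mathbb G$ be the countable additive group generated by the atoms of $\mu_{b'}$ and $\tilde\mu_{b'}$.

Almost every realization $z\in I_0$ of $Z$, with $b=g(z)$, has the following properties:

- $b$ is regular and satisfies (A.2);
- $\mu_b(\{z\})>0$;
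- $g^{-1}(b)\cap(z+\mathbb G)=\{z\}$, by Assumption 2(ii) and the countability of $\mathbb G$.

Fix such a $z$, and let $\delta_z$ be the point mass at $z$. Restricting both sides of (A.2) to $z+\mathbb G$ gives
$$\mu_b(\{z\})\,\delta_z*\tilde\mu_{b'}=\mu_{b'}*(\tilde\mu_b|_{z+\mathbb G}).$$
Hence $\tilde\mu_{b'}=\mu_{b'}*\varrho$ for a probability measure $\varrho$ on $\mathbb G$.

Substitute this into (A.2). The characteristic function of $\mu_{b'}$ is analytic and has isolated zeros, so $\mu_{b'}$ can be cancelled. Thus $\tilde\mu_b=\mu_b*\varrho$ for $\lambda$-almost all $b$. Take $A\sim\varrho$. ∎

**Proof of Theorem 1:**

By Lemma 1, $M(\omega,x)=R(\omega)\tilde M(\omega,x)$ near $\omega=0$ for each $x\in\mathcal X$, where $R$ is analytic and does not depend on $x$. In parts (i) and (ii) it suffices to show that $R(\omega)=e^{c\omega}$ for some $c$. Indeed, this gives $Q(\cdot|x)=\tilde Q(\cdot|x)+c$ on $\mathcal X$. As $\mathcal X$ lies in no hyperplane, $\beta_X=\tilde\beta_X$ and $\beta_0=\tilde\beta_0+c$. The normalization then gives $c=0$.

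(i) Let
$$\Psi(\omega_1,\omega_2)=\mathbb E\prod_{t=1}^2e^{\mathrm i\omega_tY_t}P_k(\mathrm i\omega_t,X_t).$$
Condition first on $(U_1,X_1,X_2,\alpha)$ and then on $(X_1,\alpha)$, using (A.1) each time. Up to $O((|\omega_1|+|\omega_2|)^{k+1})$, the function $\Psi$ equals both
$$R(\mathrm i\omega_1)R(\mathrm i\omega_2)\,\mathbb Ee^{\mathrm i(\omega_1+\omega_2)\alpha}\qquad\text{and}\qquad\mathbb Ee^{\mathrm i(\omega_1+\omega_2)\tilde\alpha}.$$
Evaluating $\Psi(\omega,\omega)-\Psi(2\omega,0)$ in both ways gives $R(\mathrm i\omega)^2-R(2\mathrm i\omega)=O(|\omega|^{k+1})$ for every $k$. So $2\log R(\omega)=\log R(2\omega)$ near zero, and $\log R$ is linear.

(ii) Take $A$ from Lemma 2. For each atom $v$ of $A$, continuity gives $I+v\subset\tilde I$ and $\tilde g(z+v)=g(z)$ on $I$.

Suppose that $v<v'$ are atoms and that $I+v$ meets $I+v'$. Put $c=v'-v$. Then $g(z+c)=\tilde g(z+v')=g(z)$ on the nonempty set $I\cap(I-c)$, so $c$ is a period, which is excluded.

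The intervals $I+v$ are therefore disjoint. If there were two or more, they would be bounded and of equal positive length. Their union would then be closed and disconnected, and would equal the support of $\tilde Z$. But that support is an interval, because $\tilde\beta_0$ is continuous. So $A$ is constant, and $R(\omega)=M(\omega,0)/\tilde M(\omega,0)=e^{-A\omega}$.

(iii) Extend $g$ to $\mathbb R$ with its period $c$. For $x\in\mathcal X$, the function $z+x'g(z)$ is strictly increasing on $I$, which contains a full period. It is therefore strictly increasing on $\mathbb R$.

Let $A$ be uniform on $\{0,c,\dots,(n-1)c\}$, with $U$, $A$ and the regressors mutually independent. The variable $Z+A$ has a continuous distribution function $\tilde F$, and its support is an interval. So
$$\tilde\beta=[\tilde F^{-1}-\mathbb EA,\ g(\tilde F^{-1})']'$$
satisfies Assumption 1(ii). The structures
$$(\beta,\ U_t=U,\ \alpha=A)\qquad\text{and}\qquad(\tilde\beta,\ U_t=\tilde F(Z+A),\ \alpha=\mathbb EA)$$
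give identical outcomes in every period.

Since $P[y\le Z+A<y+c]\le1/n$ for all $y$, the function $\tilde\beta_X$ takes every value of $g$ on each subinterval of $(0,1)$ of length $2/n$. As $g$ is nonconstant and $\beta_X$ is continuous at $1/2$, we have $\tilde\beta_X\ne\beta_X$ for large $n$. ∎

In Lemmas 3 and 4 and the proof of Theorem 2, the assumptions and tuning parameters are those of Theorem 2, and $N$ is large. Constants $C$ depend only on $(d,L,\bar s,\underline\tau,\varphi)$, and not on $c$. Since $K\log K\le c\log N$, a factor $K^{CK}$ is at most $N^{Cc}$. It can thus be made smaller than any given positive power of $N$ by taking $c$ small.

We use two standard bounds, which follow from expansion in products of Legendre polynomials. If $p$ has degree at most $k\ge1$ in $n\le2d$ variables and $\mathcal C=[-r,r]^n$, then
$$\sup_{x\in\mathcal C}|p(x)|\le Ck^n\|p\|_{L^2(\mathcal C)},\qquad|p|\le C^k\|p\|_{L^2(\mathcal C)}. \tag{A.3}$$

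The seminorm $|\cdot|_K$ is submultiplicative, and $|M_\nu|_K\le e^{(d+1)L}$ for every distribution $\nu$ on $[-L,L]^{d+1}$. Since $1/M=\sum_{j\le K}(1-M)^j$ up to order $K$, and likewise for $1/M(\cdot,0)$,
$$|m|_K+|1/m|_K\le C^K. \tag{A.4}$$

**Lemma 3.** *With probability at least $1-N^{-1/10}$, the first step is well defined and $|\hat m-m|_K\le N^{-1/3}$.*

*Proof.* Consider the entries of $qq'$ and of $q\,p(X_t)Y_t^j$, where $p$ is a monomial of degree at most $K$, $0\le j\le K$ and $t=1,2$. There are at most $K^C$ of them. Since $|Y_t|\le|\alpha|+(d+1)L$, their second moments are at most $K^{CK}$. By Chebyshev's inequality, all their sample means are within $N^{-2/5}$ of their expectations, except with probability $K^{CK}N^{-1/5}\le N^{-1/10}$. We work on this event.

By (A.3) and Assumption 3(i), the smallest eigenvalue of $\mathbf G=\mathbb E[qq']$ is at least $C^{-K}$. Hence its sample analogue satisfies $\mathbf G/2\le\hat{\mathbf G}\le2\mathbf G$. With $\mathbb E_N$ the sample mean, define
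$$\|f\|_\Pi=\|\mathbf G^{-1/2}\mathbb E[qf]\|=\|\Pi_Kf\|_2,\qquad\|f\|_{\hat\Pi}=\|\hat{\mathbf G}^{-1/2}\mathbb E_N[qf]\|.$$
Let $f=\Delta\{p(X)Y^j\}$, with $p\in\mathcal P_K$ and $0\le j\le K$. Since $|p|\le C^K\|p\|_*$ by (A.3),
$$\|f\|_{\hat\Pi}\le2\|f\|_\Pi+\eta\|p\|_*,\qquad\|f\|_\Pi\le2\|f\|_{\hat\Pi}+\eta\|p\|_*,\qquad\eta=C^KN^{-2/5}.$$
For $j=0$, the second inequality and Assumption 3(ii) give
$$\|p\|_*\le4LK^L\|\Delta p(X)\|_{\hat\Pi}. \tag{A.5}$$
So each regression has a unique solution. For $j\ge1$, Assumption 3(iii) gives $\mathbb E[|Y_t|^j|X_1,X_2]\le C^jj!$. Since $\|f\|_\Pi\le\|\mathbb E[f|X_1,X_2]\|_2$, the first inequality gives
$$\|\Delta\{p(X)Y^j\}\|_{\hat\Pi}\le C^jj!\,\|p\|_*. \tag{A.6}$$
Also, $\mathbb E[q\,\Delta\epsilon^{[k]}]=0$ and (A.4) give $\|\Delta\epsilon^{[k]}\|_{\hat\Pi}\le C^KN^{-2/5}$.

Put $d_k=\hat a_k-a_k$. By the definition of two-stage least squares, $d_k$ minimizes $\|f_k+\Delta p(X)\|_{\hat\Pi}$ over $p\in\mathcal P_k$, where
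$$f_k=\Delta\epsilon^{[k]}+\sum_{1\le j<k}\frac{\Delta\{d_j(X)Y^{k-j}\}}{(k-j)!}.$$
As $-\Delta d_k(X)$ is an orthogonal projection of $f_k$, we have $\|\Delta d_k(X)\|_{\hat\Pi}\le\|f_k\|_{\hat\Pi}$. With (A.5) and (A.6),
$$\|d_k\|_*\le4LK^L\Big(C^KN^{-2/5}+\sum_{1\le j<k}C^{k-j}\|d_j\|_*\Big).$$
Induction gives $\|d_k\|_*\le(16CLK^L)^kC^KN^{-2/5}$. By (A.3), $|\hat m-m|_K\le K^{CK}N^{-2/5}\le N^{-1/3}$. ∎

**Lemma 4.** *On the event of Lemma 3, problem (4) is feasible. Hold the data fixed and let $(\tilde Z,\tilde B)\sim\hat\nu$. Then*
$$\mathbb E\tilde Z=0,\qquad\mathbb E\tilde Z^2\le\mathbb EZ^2+L^2/N^2. \tag{A.7}$$
*Moreover, fix $C_0$ and let $c$ be small enough. If $\psi$ is entire on $\mathbb C^{1+2d}$ and bounded by $e^{C_0/h}$ on the polydisc of radius $8L$, then*
$$|\mathbb E\psi(S,B,\tilde B)-\mathbb E\psi(S,\tilde B,B)|\le Ce^{-1/h}. \tag{A.8}$$

*Proof.* Round each coordinate of $\beta(U)$ at random to an adjacent grid point, preserving its conditional mean. The resulting distribution $\nu_0$ satisfies the two relations in (A.7), and $|M_{\nu_0}-M|_K\le C/N$. Since $mM=M(\cdot,0)$,
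$$|\hat mM_{\nu_0}-M_{\nu_0}(\cdot,0)|_K\le CN^{-1/3}+C^K/N\le N^{-1/4}.$$
So $\nu_0$ is feasible, and (A.7) follows from the optimality of $\hat\nu$.

Write $\tilde M=M_{\hat\nu}$. The constraint in (4), Lemma 3 and (A.4) give $|\tilde M-\tilde M(\cdot,0)/m|_K\le C^KN^{-1/4}$. Also $M=M(\cdot,0)/m$. Treating the coefficients as polynomials in $(x,\tilde x)$, we obtain
$$|M(\omega,x)\tilde M(\omega,\tilde x)-M(\omega,\tilde x)\tilde M(\omega,x)|_K\le C^KN^{-1/4}.$$
The coefficients on the left are the differences between the joint moments of $(S,B,\tilde B)$ and $(S,\tilde B,B)$, divided by the factorials of the exponents. Thus joint moments of total degree at most $K$ differ by at most $K!\,C^KN^{-1/4}\le2^{-K}$.

Both vectors lie in $[-2L,2L]^{1+2d}$. By Cauchy's estimate, each Taylor coefficient of $\psi$ of total degree $n$ is at most $e^{C_0/h}(8L)^{-n}$ in absolute value. The terms of degree at most $K$ therefore contribute at most $Ce^{C_0/h}2^{-K}$ to (A.8). The remaining terms contribute at most
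$$2e^{C_0/h}\sum_{n>K}(n+1)^{2d}4^{-n}\le Ce^{C_0/h}2^{-K}.$$
Since $1/h=cK$, (A.8) holds when $(C_0+1)c\le\log2$. ∎

**Proof of Theorem 2:**

We work on the event of Lemma 3, with the data held fixed.

**Step 1:** We localize at $u_0$. There is a polynomial $\zeta$ of degree at most $\ell$, with coefficients bounded by $C$, such that
$$|\beta_0(u)-\zeta(\beta_X(u))|\le C|u-u_0|^s\quad\text{on }[0,1]. \tag{A.9}$$
If $s=1$, take $\zeta=\beta_0(u_0)$. If $s>1$, Assumption 3(v) gives a slope with $|\beta_j'(u_0)|\ge1/(L\sqrt d)$. The Taylor polynomials of order $\ell$ at $u_0$ of $(\beta_j(u)-\beta_j(u_0))^l$, $0\le l\le\ell$, form a triangular system with diagonal entries $\beta_j'(u_0)^l$. So a combination with bounded coefficients matches the Taylor polynomial of $\beta_0$, and (A.9) follows.

Let $\operatorname{sinc}y=\sin(y)/y$ and $n=\lceil\bar s\rceil+1$. Define
$$\chi(b)=\prod_{j=1}^d\operatorname{sinc}^{2n}\Big(\frac{b_j-\beta_j(u_0)}h\Big),\qquad D=Z-\zeta(B),\qquad\tilde D=\tilde Z-\zeta(\tilde B),$$
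and put $\kappa=\mathbb E\chi(B)$ and $\tilde\kappa=\mathbb E\chi(\tilde B)$. By Assumption 3(v),
$$0\le\chi(B)\le C\min\{1,(h/|U-u_0|)^{2n}\}.$$
When $|U-u_0|\le h/C$, we have $\chi(B)\ge1/C$ and $|D|\le h$. Together with (A.9), these bounds give
$$h/C\le\mathbb E[\chi(B)\mathbf 1\{|D|\le h\}]\le\kappa\le Ch,\qquad\mathbb E[\chi(B)D^2]\le Ch^{2s+1}. \tag{A.10}$$

Apply (A.8) to $\psi(y,b,\tilde b)=\chi(b)H(y-\zeta(b),\tilde b)$. This gives
$$\mathbb E[\chi(B)H(\tilde Z+D,\tilde B)]=\mathbb E[\chi(\tilde B)H(Z+\tilde D,B)]+O(e^{-1/h}). \tag{A.11}$$
We use $H=1$, $H=z^2$ and $H=f((y-z-x'b)/h)$, where $f\in\{\operatorname{sinc}^2,\Phi\}$, $|y|\le3L$ and $x\in\{0,re_1,\dots,re_d\}$. Both $\operatorname{sinc}$ and $\Phi$ are entire of exponential type. So the growth condition of Lemma 4 holds for all these choices, with one constant $C_0$ that does not depend on $c$.

**Step 2:** We use the minimality of the variance. With $H=1$, (A.11) gives $\tilde\kappa=\kappa+O(e^{-1/h})$. With $H=z^2$, independence and $\mathbb EZ=\mathbb E\tilde Z=0$ give
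$$\kappa\,\mathbb E\tilde Z^2+\mathbb E[\chi(B)D^2]=\tilde\kappa\,\mathbb EZ^2+\mathbb E[\chi(\tilde B)\tilde D^2]+O(e^{-1/h}).$$
By (A.7) and (A.10), $\mathbb E[\chi(\tilde B)\tilde D^2]\le Ch^{2s+1}$. The Cauchy–Schwarz inequality then yields
$$\mathbb E[\chi(B)|D|]+\mathbb E[\chi(\tilde B)|\tilde D|]\le Ch^{s+1}. \tag{A.12}$$

**Step 3:** We show that $\hat F(\cdot|x)$ has a bounded derivative. Put $\Xi=Z+x'B$ and $\tilde\Xi=\tilde Z+x'\tilde B$. Both lie in $[-2L,2L]$, and $\Xi$ has a density bounded by $L$.

Take $f=\operatorname{sinc}^2$ in (A.11). The right side is at most $Ch^2$. By (A.10) and independence, the left side is at least $(h/C)P[|\tilde\Xi-y|\le h]$. Hence
$$P[|\tilde\Xi-y|\le h]\le Ch$$
for $|y|\le3L$, and trivially for all other $y$. Since $\varphi$ decreases rapidly, summing over intervals of length $h$ gives
$$|\partial_y\hat F(y|x)|\le h^{-1}\mathbb E|\varphi((y-\tilde\Xi)/h)|\le C\qquad\text{for all }y.$$

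**Step 4:** Let $F$ be the distribution function of $\Xi$, and put
$$F_h(y)=\mathbb E\Phi((y-\Xi)/h)=\int F(y-hv)\varphi(v)dv.$$
Then $F_h$ is Lipschitz with constant $C$, and $\sup_y|F_h(y)-F(y)|\le Ch$. With $f=\Phi$, (A.11) reads
$$\mathbb E[\chi(B)\hat F(y-D|x)]=\mathbb E[\chi(\tilde B)F_h(y-\tilde D)]+O(e^{-1/h}).$$
By Step 3 and (A.12), $\kappa\hat F(y|x)=\tilde\kappa F_h(y)+O(h^{s+1})$. Dividing by $\kappa$, we obtain
$$\sup_{|y|\le3L}|\hat F(y|x)-F_h(y)|\le Ch^s. \tag{A.13}$$

It follows that $\hat F(-3L|x)<\tau<\hat F(3L|x)$ for all $\tau\in[\underline\tau,1-\underline\tau]$. So $\hat Q=\hat Q(\tau|x)$ exists, and $|F(\hat Q)-\tau|\le Ch$. In particular, $\hat Q$ lies in the support of $\Xi$, at distance at least $\underline\tau/(2L)$ from its endpoints.

On that support, $F$ is the inverse of $Q(\cdot|x)$, so its Hölder norm of order $s$ is at most $C$. Thus $F(\hat Q+v)$ differs from its Taylor polynomial of order $\ell$ by at most $C|v|^s$, for all real $v$. All moments of $\varphi$ of positive order vanish, so $|F_h(\hat Q)-F(\hat Q)|\le Ch^s$.

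With (A.13), this gives $|F(\hat Q)-\tau|\le Ch^s$. Since $Q(\cdot|x)$ is Lipschitz, $|\hat Q-Q(\tau|x)|\le Ch^s$, uniformly in $\tau$. The theorem follows from the definitions of $\hat\beta$ and $h$. ∎

**Proof of Theorem 3:**

**Step 1:** We construct two point sets with equal power sums. Let $p(y)=\prod_{l=-n}^n(y-l)$, which is odd. For noninteger $y\ge-1/2$,
$$\frac{|p(y+1)|}{|p(y)|}=\frac{|y+n+1|}{|y-n|}\ge1.$$
Hence $|p(l\pm1/4)|\ge|p(1/4)|$ for $|l|\le n$. The numbers $p(l-1/4)$ and $p(l+1/4)$ have opposite signs. So $p-p(1/4)$ has a root $y^1_l\in[l-1/4,l+1/4]$ for each $|l|\le n$. These are all its roots, and $y^1_0=1/4$.

Put $y_l^0=l$. The two polynomials differ only in their constant terms, so Newton's identities give
$$\sum_l(y_l^0)^k=\sum_l(y_l^1)^k,\qquad0\le k\le2n. \tag{A.14}$$

**Step 2:** We define the structures. Let $\varepsilon=\min(\tau,1-\tau)/4$ and $w=\varepsilon/n$. Fix a smooth function $\gamma$ that vanishes on $[0,1-\varepsilon]$, with $0\le\gamma'\le1/4$ and $\gamma'(1)>0$. Fix a smooth $\phi\ge0$ supported on $[-1/4,1/4]$, with $\phi(0)>0$ and $|\phi'|\le1/4$. For $\iota=0,1$, set
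$$\beta_0(u)=u-\tfrac12,\qquad\beta_j^\iota(u)=\gamma(u)-w^s\sum_{l=-n}^n\phi\Big(\frac{u-\tau}w-y_l^\iota\Big),$$
and set the other slopes to zero. Let $U_t=U$ for all $t$ and $\alpha\sim\mathcal N(0,1)$, with $U$, $\alpha$ and the regressors mutually independent.

The supports of the bumps have disjoint interiors and lie in $[\tau-2\varepsilon,\tau+2\varepsilon]$, where $\gamma=0$. So the Hölder norms are bounded uniformly in $n$, and $\partial_uQ\ge3/4$ on $[-1,1]^d$. Also,
$$\beta^\iota_j(1)-\beta^\iota_j(u)\ge\gamma(1)-\gamma(u)\ge(1-u)/L_0$$
for $L_0$ large enough. Thus Assumptions 1 and 3 hold for $L\ge L_0$, with $u_0=1$. Finally,
$$\beta_j^1(\tau)-\beta_j^0(\tau)=w^s\phi(0). \tag{A.15}$$

**Step 3:** We bound the distance between the distributions of the data. For every $T$, an individual's outcomes are a fixed function of the regressors and of $(U+\alpha,\beta_j^\iota(U))$.

Let $\sigma$ be the image of Lebesgue measure on $[-w/4,w/4]$ under $v\mapsto(v,-w^s\phi(v/w))$, minus its image under $v\mapsto(v,0)$. Its total variation norm is at most one. The distribution of $(U,\beta_j^\iota(U))$ equals that of $(U,\gamma(U))$ plus $\sum_l\delta_{(\tau+wy_l^\iota,0)}*\sigma$.

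Let $f$ be the standard normal density. The total variation distance for one individual is then at most
$$\Big\|\sum_l\{f(\cdot-wy_l^0)-f(\cdot-wy_l^1)\}\Big\|_{L^1}.$$
Expand each translate to order $2n$. The polynomial terms cancel by (A.14). We have $|wy_l^\iota|\le1/4$. Moreover $\|f^{(k)}\|_{L^1}\le\sqrt{k!}$, because the $k$th Hermite polynomial has second moment $k!$. So the distance is at most
$$\frac{2(2n+1)4^{-(2n+1)}}{\sqrt{(2n+1)!}}\le\frac1{n!}.$$

Take $n=\lceil2\log N/\log\log N\rceil$. For large $N$, the distance between the distributions of the two samples is at most $N/n!\le1/3$. By (A.15), the events $\{|\check\beta_j-\beta_j^\iota(\tau)|<w^s\phi(0)/2\}$, $\iota=0,1$, are disjoint. Their probabilities under the respective structures thus sum to at most $4/3$, so one of them is at most $2/3$. Since $w$ is of exact order $\log\log N/\log N$, the theorem follows. ∎

**Proof of Theorem 4:**

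(i) The matrix $\Lambda$ is block triangular. Its diagonal blocks $\Gamma_k\mathbf G\Gamma_k'$ are invertible by Assumption 3(ii). The normal equations of the first step are $\mathbb E_N\hat\xi(\hat a)=0$, where $\hat\xi$ uses the sample analogues of the $\Gamma_k$. Since $\hat\xi$ is affine,
$$\sqrt N(\hat a-a)=-\hat\Lambda^{-1}\sqrt N\,\mathbb E_N\hat\xi(a).$$
All moments of the data are finite, and $\mathbb E[q\,\Delta\epsilon^{[k]}]=0$. The law of large numbers, the central limit theorem and Slutsky's lemma give the limit and the consistency of $\hat\Omega$.

(ii) **Step 1:** We show that the whole series $m$ determines $\vartheta$ in $\Theta$.

First, each $\beta(\cdot;\vartheta)$ satisfies Assumption 2. Indeed, $\beta_0'\ge1/L$, so $Z$ has a density. By Assumption 3(v), the derivative of $\beta_X$ at $u_0$ is nonzero. So $\beta_X$ is injective, with nonzero derivative, near $u_0$. If $u$ is close to $u_0$ and $\beta_X(u')=\beta_X(u)$, Assumption 3(v) puts $u'$ near $u_0$ as well, and so $u'=u$. Take for $I_0$ the image under $\beta_0$ of a small neighborhood of $u_0$.

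If $\vartheta$ and $\tilde\vartheta$ give the same $m$, Lemma 2 therefore applies in both directions. It gives $\mathrm{Var}\,\tilde Z=\mathrm{Var}\,Z+\mathrm{Var}\,A$ and $\mathrm{Var}\,Z\ge\mathrm{Var}\,\tilde Z$. So $A$ is constant, and it is zero by the normalization. The two coefficient functions then have the same conditional quantiles, and $\vartheta=\tilde\vartheta$.

**Step 2:** We show that the derivative of $m$ at $\vartheta_0$ is injective. Suppose that every coefficient of $m$ has zero derivative in the direction $\dot\vartheta$. Put $v=\sum_l\dot\vartheta_lb_l$ and $(Z^t,B^t)=(\beta+tv)(\tilde U)$, with $\tilde U$ uniform and independent of $U$. Let $M^t$ be the corresponding function in (2), and let $\partial_t$ denote the derivative at $t=0$.

Then $\partial_tM^t=\partial_tM^t(\cdot,0)/m$, so
$$\partial_t[M(\omega,x)M^t(\omega,\tilde x)-M(\omega,\tilde x)M^t(\omega,x)]=0.$$
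Comparing coefficients gives
$$\partial_t\,\mathbb E[\psi(Z+Z^t,B,B^t)-\psi(Z+Z^t,B^t,B)]=0 \tag{A.16}$$
for all polynomials $\psi$. The variables are bounded, and polynomials are dense in $C^1$ on a box. So (A.16) holds for all $\psi\in C^1$.

By inverting a slope with nonzero derivative at $u_0$, choose $\zeta\in C^1(\mathbb R^d)$ with $\zeta(\beta_X(u))=\beta_0(u)$ near $u_0$. By Assumption 3(v), there is a smooth $\chi\ge0$ with $\mathbb E\chi(B)=1$ such that $Z=\zeta(B)$ whenever $B$ lies in the support of $\chi$. For $\psi(y,b,\tilde b)=\chi(b)H(y-\zeta(b),\tilde b)$, (A.16) becomes
$$\partial_t\,\mathbb EH(Z^t,B^t)=c_2\,\mathbb EH(Z,B)+c_3\,\mathbb E\partial_zH(Z,B).$$
Here $c_2=\partial_t\mathbb E\chi(B^t)$ and $c_3=\mathbb E[\chi(B^0)\partial_t\{Z^t-\zeta(B^t)\}]$ do not depend on $H$.

The choice $H=1$ gives $c_2=0$. The choice $H=z$ gives $c_3=0$, because $\mathbb EZ^t=0$. Taking $H=f(z+x'b)$ now gives
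$$\int_0^1f'(Q(u|x))\,[1,x']v(u)\,du=0$$
for all $f\in C^1$ and $x\in\mathcal X$. As $Q(\cdot|x)$ is continuous and strictly increasing, we can choose $f$ with $f'(Q(u|x))=[1,x']v(u)$. Hence $[1,x']v=0$ for all $x\in\mathcal X$. So $v=0$ and $\dot\vartheta=0$.

**Step 3:** We reduce to finitely many coefficients. Each scalar coefficient $a^{(l)}(\vartheta)$ of $m$ is a polynomial in $\vartheta$. By Hilbert's basis theorem, finitely many of the polynomials $a^{(l)}(\vartheta)-a^{(l)}(\tilde\vartheta)$ generate the ideal generated by all of them. The same holds for the polynomials $\nabla a^{(l)}(\vartheta)'\dot\vartheta$ in $(\vartheta,\dot\vartheta)$. Let $K_0$ be the largest order in $\omega$ among these generators. It depends only on $b_1,\dots,b_J$.

For $K\ge K_0$, Steps 1 and 2 show that $a(\cdot)$ is injective on $\Theta$ and that $\mathbf J$ has full column rank. Injectivity, compactness and part (i) give $\hat\vartheta\overset p\to\vartheta_0$. The first-order condition then gives
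$$\sqrt N(\hat\vartheta-\vartheta_0)=(\mathbf J'\mathbf J)^{-1}\mathbf J'\sqrt N(\hat a-a)+o_P(1).$$
The limit follows from part (i). The estimated covariance matrix is consistent because $\partial a/\partial\vartheta'$ is continuous. ∎

**Lemma 5.** *Let Assumption 3(i) hold. For a polynomial $p$, put $\sigma_t^2=\mathrm{Var}\,p(X_t)$, and suppose that $\mathrm{Cov}(p(X_1),p(X_2))\le\rho\sigma_1\sigma_2$ for all $p$, where $0\le\rho<1$. Suppose that $V=(X_1,X_2)$, or that $V=X_1$ and $X_1\overset d=X_2$. Then Assumption 3(ii) holds after enlarging $L$.*

*Proof.* Let $p\in\mathcal P_k$. By (A.3),
$$|\mathbb Ep(X_1)|=|p(0)-\mathbb Ep(X_1)|\le Ck^d\sigma_1.$$
Hence $\|p\|_*\le Ck^d(\sigma_1+\sigma_2+|\mathbb E\Delta p|)$.

In the first case, $\Pi_k\Delta p=\Delta p$ and
$$\|\Delta p\|_2^2\ge(1-\rho)(\sigma_1^2+\sigma_2^2)+(\mathbb E\Delta p)^2.$$
In the second case, $\sigma_1=\sigma_2$, $\mathbb E\Delta p=0$ and
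$$\sigma_1\|\Pi_k\Delta p\|_2\ge-\mathrm{Cov}(p(X_1),\Delta p)\ge(1-\rho)\sigma_1^2.$$
In both cases, $\|p\|_*\le Ck^d(1-\rho)^{-1}\|\Pi_k\Delta p\|_2$. ∎
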